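# Federated Reinforcement Learning Reduces Exactly to Smooth Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fault-tolerant federated reinforcement learning (FRL) borrows its algorithms from Byzantine-resilient supervised learning. It has not been able to borrow their guarantees, because the distribution of trajectories moves with the policy. We remove this obstacle. For policies with sub-Gaussian scores and bounded log-Hessians, we write the expected return as the mean of a fixed random function, *every* realization of which is bounded, Lipschitz and smooth. An agent that can only run episodes can evaluate a realization exactly, at adaptively chosen parameters, with $O(1)$ expected episodes per evaluation. The three bounds are dimension-free and of order $\bar H$, $\bar H^{3/2}$ and $\bar H^2$ in the effective horizon $\bar H$. We prove that these orders and the cost are optimal, and that on-policy sampling cannot attain them. Supervised guarantees for bounded, Lipschitz, smooth losses therefore apply to FRL as they stand.

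## 1 Introduction

FRL lets several agents improve a common policy while each keeps its trajectories to itself. Fan et al. [1] introduced FedPG-BR, an FRL method designed to tolerate Byzantine agents. It is modelled on a supervised algorithm [2], and its authors explain why the supervised theory cannot simply be quoted. Two obstacles stand out.

Firstly, a supervised sample is a function $f(\cdot;\xi)$ that is unbiased at every parameter, while a trajectory is tied to the policy that generated it. FedPG-BR corrects for this with importance weights and assumes that their variance is bounded over all pairs of policies. That assumption fails even for a two-armed softmax bandit. Later work avoids it by designing and analyzing particular algorithms.

Secondly, Byzantine filters such as those of [1–3] need bounds that hold for *every* sample, since they must never reject a good agent. Almost-sure bounds for standard policy gradient estimators exceed their root-mean-square bounds by the square root of the horizon. For Gaussian policies they are infinite.

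We ask whether either obstacle is inherent: *can an agent, by running episodes, produce true supervised samples for its reinforcement learning objective?*

**Contributions.** We show that it can. Our procedure, *Rollout-to-Sample* (R2S), produces exactly unbiased sample functions. Each of them is as regular, in terms of the horizon, as the expected return itself is guaranteed to be (Theorem 4). We prove matching lower bounds, including a separation between on-policy and off-policy sampling (Theorem 5). We then transfer supervised guarantees to FRL (Corollary 6). In particular, the rate stated for FedPG-BR follows without two of its three assumptions, and with a better dependence on the horizon.

## 2 Background

**Byzantine-resilient supervised learning** optimizes $\mathbb E f(\theta;\xi)$ using $K$ agents, an $\alpha$-fraction of which may send arbitrary messages. A common requirement is that every sample function be smooth and have gradient within $\sigma$ of the mean [2, 3].

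**Policy gradient.** Consider a Markov decision process (MDP) with horizon $H$, discount $\gamma\in(0,1)$ and rewards $\mathcal R(s,a)\in[0,R]$. The objective is
$$J(\theta)=\mathbb E_{\pi_\theta}\sum_{h<H}\gamma^h\mathcal R(s_h,a_h),\qquad\theta\in\mathbb R^d .$$
The effective horizon is $\bar H=\min\{H,\lceil1/(1-\gamma)\rceil\}$. For regular policies, $J$ is $O(\bar H^{3/2})$-Lipschitz and $O(\bar H^2)$-smooth [4]. With bounded scores, the almost-sure bound on the GPOMDP estimator is $O(\bar H^2)$.

**Importance weights** entered variance-reduced policy gradient in [5], and the Byzantine methods of [1, 6] assume bounds on their variance. The assumption can be avoided with Hessian estimates [7], truncated steps [8] or defensive sampling [9, 10]. The closest work is that of Paczolay et al. [9]. Given two parameters in advance, they return two coupled unbiased gradients whose difference is small in mean square. This does not define a sample function: each output depends on both parameters, and no third point can be added later.

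**Fixed randomness.** Trajectory trees [11] and PEGASUS [12] do produce reusable sample objectives. They require, respectively, a simulator that can be restarted at any state and control of the simulator's random numbers. We use neither.

## 3 Reducing federated reinforcement learning to supervised learning

### 3.1 Problem statement

An agent knows the policy class and $H,\gamma,R$. It accesses its MDP only through *rollouts*: episodes started from the initial distribution, in which actions may depend on the episode's history. A rollout is *on-policy* if it follows $\pi_\theta$ for the parameter $\theta$ being queried. We count rollouts and treat local computation as exact. All spaces are standard Borel and all given functions are measurable.

**Assumption 1 (On policy derivatives).** The density $\pi_\theta(a|s)$ is positive and twice continuously differentiable in $\theta$. There are $G,M>0$ such that, for all $\theta,s,a$,
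$$\mathbb E_{a'\sim\pi_\theta(\cdot|s)}\exp\big(\|\nabla\log\pi_\theta(a'|s)\|^2/G^2\big)\le e,\qquad\|\nabla^2\log\pi_\theta(a|s)\|\le M .$$

This is weaker than Assumption 3 of [1], which bounds the score by $G$. It also covers Gaussian policies with fixed variance and a mean that is linear in bounded features.

**Definition 2 (Exact reduction).** An online procedure is an *exact reduction with bounds $(C_0,C_1,C_2)$* if, for every MDP, there is a random function $f(\cdot;\xi)$ on $\mathbb R^d$ such that:

1. $\mathbb Ef(\theta;\xi)=J(\theta)$ for every $\theta$.
2. Almost surely, $|f|\le C_0$, $\|\nabla f\|\le C_1$, and $\nabla f$ is $C_2$-Lipschitz, on all of $\mathbb R^d$.
3. The procedure's answers to any adaptively chosen queries $\theta_1,\theta_2,\dots$ have the joint law of $(f(\theta_i;\xi),\nabla f(\theta_i;\xi))_{i\ge1}$.

Dominated convergence then gives $\mathbb E\nabla f=\nabla J$. Independent runs of the procedure give i.i.d. samples.

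**Notations.** Let $\kappa=4G^2+M$. For a real or complex function $u$, let $\|u\|_*$ be the largest of $\sup|u|$, $\sup\|\nabla u\|$ and the Lipschitz constant of $\nabla u$. Then $\|uv\|_*\le4\|u\|_*\|v\|_*$. The symbols $O$ and $\Omega$ hide absolute constants, and $\tilde O$ also hides logarithms.

### 3.2 Technical challenges

*Non-stationarity.* One sample must represent all policies at once. We use an infinite Poisson process of trajectories and reveal it only where needed. Coupling distributions through a Poisson process is the idea behind A\* sampling [13] and the Poisson functional representation [14].

*Rare large scores.* A trajectory's score is typically of order $\sqrt H$ but can be of order $H$. We steer rollouts towards large scores, so that these trajectories can receive small weights. The steering uses an exponential supermartingale of the kind behind vector concentration inequalities [15].

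*Crowding.* At some parameters many trajectories contribute at once, which destroys any uniform bound. We switch a trajectory off when another is active, as in Matérn thinning. Lasry–Lions regularization [16] makes the switch smooth in every dimension.

*Bias.* Switching off multiplies the mean by an unknown factor $c(\theta)$. We cancel it with a bounded, smooth, unbiased estimator of $1/c(\theta)$. This is a relative of the Bernoulli factory [17]. It is built from a Fourier series and randomized Taylor factors, a device we take from [18].

### 3.3 Algorithm description

**Normalization.** Draw a block $j\ge1$ with probability $2^{-j}$. Put $n=\min\{j\bar H,H\}$ and
$$r(\tau)=\frac{e^{j-1}}{R\bar H}\sum_{(j-1)\bar H\le h<n}\gamma^h\mathcal R(s_h,a_h).$$
We have $r\in[0,1]$. Indeed, either $\bar H=H$ and the sum is empty for $j\ge2$, or $\gamma^{\bar H}\le1/e$. With $V_j=\mathbb E_{\pi_\theta}r$,
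$$J=R\bar H\sum_je^{1-j}V_j.\tag{1}$$

Until stated otherwise, $\theta$ denotes the original parameter multiplied by $\Lambda=\sqrt{n\kappa}$. Let $p_\theta$ be the law of an $n$-step trajectory, and set
$$\ell_\tau(\theta)=\sum_{h<n}\log\frac{\pi_\theta(a_h|s_h)}{\pi_0(a_h|s_h)} .$$
Then $dp_\theta=e^{\ell_\tau(\theta)}dp_0$. In the new units,
$$\mathbb E_{a\sim\pi_\theta}\exp\big(4n\|\nabla\log\pi_\theta(a|s)\|^2\big)\le e,\qquad\|\nabla^2\ell_\tau\|\le1.\tag{2}$$

**The sample function.** Let $\Pi$ be a Poisson process of points $x=(\tau,b)$, $b\in\mathbb R$, with intensity $\mu=p_0(d\tau)\,e^b\,db$. Fix $\lambda=1/15$. For $q=1,2,3$ define
$$\ell^{(q)}_\tau(\theta)=\max_y\Big\{\ell_\tau(y)-\frac{\|y-\theta\|^2}{2q\lambda}\Big\},\qquad z^{(q)}_x=\ell_\tau^{(q)}-b .$$
Fix a smooth $\phi\ge0$ supported in $[0,1]$ with $\int\phi(z)e^{-z}dz=1$. The *weight* of $x$ is
$$w_x=\exp\big(\ell_\tau-\ell^{(1)}_\tau\big)\,\phi\big(z_x^{(1)}\big).$$
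Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[-1/2,\infty)$. The *switch* $X_E$ of a set $E$ of points is given by
$$F_E=\max\Big\{-1,\sup_{x\in E}z_x^{(2)}\Big\},\qquad Y_E(\theta)=\min_y\Big\{F_E(y)+\frac{\|y-\theta\|^2}{2\lambda}\Big\},\qquad X_E=\chi(Y_E).$$
Now set
$$A=\sum_{x=(\tau,b)\in\Pi}r(\tau)\,w_x\,X_{\Pi\setminus\{x\}},\qquad c(\theta)=\mathbb EX_\Pi(\theta).$$
Lemma 10 constructs a function $Q$ with $\mathbb EQ=1/c$ from the switches of a random number of further independent copies of $\Pi$. Let $N$ be the total number of Poisson processes used. The sample function is
$$f=R\bar H\,2^je^{1-j}\,A\,Q.\tag{3}$$

**Evaluation.** Near $\theta$, only points in the following region affect $f$:
$$U(\theta)=\{(\tau,b):b<\ell_\tau(\theta)+\|\nabla\ell_\tau(\theta)\|^2/8+3\}.$$
Algorithm 1 reveals these points using the rollouts of Algorithm 1.1.

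> **Algorithm 1: R2S**
> 1. Draw $j$ and the random integers defining $Q$. Create an empty list for each of the $N$ processes, and set $\mathcal U=\emptyset$.
> 2. On a query $\theta$, go to line 5 if some earlier *anchor* is at distance less than $1/8$. Otherwise make $\theta$ an anchor.
> 3. For each list, call Algorithm 1.1 a Poisson(22) number of times. Give each output $(\tau,D)$ the level $b=\ell_\tau(\theta)+\log(22D)-\mathsf e$, where $\mathsf e$ is a fresh standard exponential variable.
> 4. Store in each list those of its new points that lie in $U(\theta)\setminus\mathcal U$. Then add $U(\theta)$ to $\mathcal U$.
> 5. Return the value and gradient of (3), computed from the stored points.

> **Algorithm 1.1: Tilted rollout at $\theta$**
> 1. Set $S_0=0$ and $\beta_h=\frac14-\frac h{8n}$.
> 2. For $h=0,\dots,n-1$, observe $s_h$ and draw $a_h$ from the density
> $$\pi_\theta(a|s_h)\exp\big(\beta_{h+1}\|S_h+\nabla\log\pi_\theta(a|s_h)\|^2\big)/Z_h,$$
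> where $Z_h$ normalizes it. Set $S_{h+1}=S_h+\nabla\log\pi_\theta(a_h|s_h)$.
> 3. Return $\tau$ and $D=\prod_{h<n}\exp(\beta_{h+1}\|S_{h+1}\|^2)/Z_h$.

## 4 Theoretical results

This section uses the original units. The tilted rollout alone already supplies the bounded noise that [1] assumes.

**Proposition 3 (On bounded gradient estimates).** Under Assumption 1, one rollout gives an unbiased estimate $\hat g$ of $\nabla J(\theta)$ with $\|\hat g\|\le6RG\bar H^{3/2}$ almost surely.

Our main result gives a bound of this kind for an entire function and its smoothness constant.

**Theorem 4 (Exact reduction).** Under Assumption 1, R2S is an exact reduction with
$$C_0=O(R\bar H),\qquad C_1=O\big(R\sqrt\kappa\,\bar H^{3/2}\big),\qquad C_2=O\big(R\kappa\bar H^2\big).$$
Suppose a sample is queried at most $m$ times and $\sum_i\|\theta_{i+1}-\theta_i\|\le P$, for fixed $m,P\in[0,\infty]$. Then its expected number of rollouts is
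$$O\Big(\min\big\{m,\;1+P\sqrt{\kappa\bar H}\big\}\Big).$$
If the score is bounded by $G$, the same statements hold using only on-policy rollouts, with $\kappa$ replaced by $4\bar HG^2+M$.

The path-length bound means that many passes over the same local data need few rollouts, provided the iterates do not travel far.

**Theorem 5 (Optimality).** Let $\bar H\ge4$. Each of (i)–(iii) holds for some two-action policy class with scores bounded by $1$ and $M=1/4$.

(i) Every exact reduction, whatever its cost, has $C_0=\Omega(R\bar H)$, $C_1=\Omega(R\bar H^{3/2})$ and $C_2=\Omega(R\bar H^2)$.

(ii) For each $m\le2^{\lfloor\bar H/2\rfloor}$, there are $m$ queries and an MDP on which every exact reduction uses at least $mR\bar H/(32C_0)$ rollouts in expectation.

(iii) Suppose a gradient estimator is unbiased, has norm at most $C_1$, and uses at most $\mathsf n$ on-policy rollouts in expectation, on every MDP. Then $\mathsf nC_1=\Omega(R\bar H^2)$. Hence an on-policy reduction with $O(1)$ cost per query and $C_0=O(R\bar H)$ has $C_2=\Omega(R\bar H^3)$.

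Moreover, for the policy $\mathcal N(\theta,1)$ with $H=1$, no estimator as in (iii) exists with $\mathsf n,C_1<\infty$.

By (ii), a reduction with $C_0=O(R\bar H)$ that collects all its trajectories before seeing the queries needs $2^{\Omega(\bar H)}$ rollouts.

*Table 1: What one sample provides at $O(1)$ rollouts per query, for fixed $R,G,M$.*

| Method | Query points | Gradient bound | Smoothness |
|---|---|---|---|
| Importance weights [1, 5] | sampling point and a reference point | mean square, under a weight assumption | mean square, under a weight assumption |
| Defensive weights [9] | two, fixed in advance | mean square | mean square |
| **R2S, on-policy** | any number, adaptive | $\Theta(\bar H^2)$, every sample | $\Theta(\bar H^3)$, every sample |
| **R2S** | any number, adaptive | $\Theta(\bar H^{3/2})$, every sample | $\Theta(\bar H^2)$, every sample |

**Corollary 6 (Transfer to FRL).** Let Assumption 1 hold, and let $\Gamma=\kappa R^2\bar H^3/\epsilon\ge1$.

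(i) Take any protocol whose parties use only values and gradients of i.i.d. sample functions. Let each party produce its samples by R2S in its own MDP. The resulting execution has the law of a supervised execution with the bounds of Theorem 4. An adversary that sees all past rollouts corresponds to one that sees all samples drawn so far.

(ii) Suppose the server and the agents have copies of one MDP and $\alpha<1/2$. The unmodified algorithm of [2] achieves $\mathbb E\|\nabla J\|^2\le\epsilon$ with an expected number of rollouts per party of
$$\tilde O\big((K^{-2/3}+\alpha^{4/3})\Gamma^{5/3}+\Gamma\big).$$

(iii) Suppose the server has no MDP, a fixed set of $\alpha K\le K/3$ agents is Byzantine, and the good agents have different MDPs. Let $J$ be the average of their objectives $J_k$, and suppose the average of $\|\nabla J_k-\nabla J\|^2$ is at most $\zeta^2$ everywhere. Then $\mathbb E\|\nabla J\|^2\le\epsilon+O(\alpha\zeta^2)$ is achievable with an expected number of rollouts per agent of
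$$O\big((1/K+\alpha)\Gamma^{3/2}+\Gamma\big).$$

For comparison, take $H\asymp1/(1-\gamma)$. With its worst-case constants, the bound stated in [1] scales as $H^{20/3}(1+W)^{1/3}$, where $W$ bounds the variance of the importance weights. Part (ii) scales as $H^5$ and involves no $W$.

Part (iii) covers heterogeneous agents, which [1] leaves open. ByzPG [6] states the same exponent of $\epsilon$, with a better factor when $\alpha K$ is large. It assumes identical MDPs, a sampling server and a bound on the weights. Parts (ii) and (iii) illustrate the transfer, and we do not claim that their rates are optimal.

## 5 Conclusion and future work

For regular policies, the dependence of trajectories on the policy can be removed exactly, at constant cost per query and with no loss in the horizon. Our results concern rollout complexity, and we report no experiments. The constants in Theorem 4 are large, and evaluation requires solving strongly convex subproblems. The estimator of Proposition 3 has neither drawback. It remains open whether every sample can also be given a Lipschitz Hessian, and whether the bound on the log-Hessian can be weakened to a moment condition.

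## A Proofs of Theorem 4 and Proposition 3

*Proof of Theorem 4.* Condition on $j$ and use the normalized units. The lemmas are in Appendix D.

**Regularity.** By Lemmas 8 and 9(a), every term of $A$ has $\|\cdot\|_*=O(1)$. By Lemma 9(b) and the support of $\phi$, the term of $x$ vanishes outside
$$T_x=\{\theta:z^{(1)}_x(\theta)\ge0,\ z^{(1)}_{x'}(\theta)\le-1/2\text{ for all }x'\in\Pi\setminus\{x\}\}.$$
These sets are closed and pairwise disjoint. By Lemma 9(c), the open ball of radius $1/8$ about a rational $\theta$ meets $T_x$ only for the finitely many $x\in\Pi\cap U(\theta)$. So every parameter has a neighbourhood that meets at most one $T_x$.

Locally, therefore, $A$ is a single term or zero. A uniform local Lipschitz bound on $\mathbb R^d$ is a global one, so $\|A\|_*=O(1)$. Lemma 10 then gives $\|AQ\|_*=O(1)$.

Returning to the original units multiplies the gradient bound by $\Lambda$ and the smoothness bound by $\Lambda^2\le j\bar H\kappa$. Since $j(2/e)^j$ is bounded, (3) has the claimed $C_0,C_1,C_2$.

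**Unbiasedness.** The substitution $z=\ell^{(1)}_\tau(\theta)-b$ gives
$$\int w_{(\tau,b)}(\theta)\,e^b\,db=e^{\ell_\tau(\theta)}.$$
The Mecke equation [19, Theorem 4.1] states that, for measurable $\Psi\ge0$,
$$\mathbb E\sum_{x\in\Pi}\Psi(x,\Pi\setminus\{x\})=\int\mathbb E\Psi(x,\Pi)\,\mu(dx).$$
Hence
$$\mathbb EA(\theta)=c(\theta)\int r(\tau)e^{\ell_\tau(\theta)}p_0(d\tau)=c(\theta)V_j(\theta).$$
The factor $Q$ is independent of $A$ and has mean $1/c$, so $\mathbb E[AQ]=V_j$. Averaging (3) over $j$ and using (1) gives $\mathbb Ef=J$.

**Exact evaluation.** By Lemma 7, a tilted rollout has law $De^{\ell_\tau(\theta)}p_0(d\tau)$. Put $b^*=\ell_\tau(\theta)+\log(22D)$. For each list, line 3 generates a Poisson process with intensity
$$22De^{\ell_\tau(\theta)}p_0(d\tau)\,e^{b-b^*}\mathbf 1\{b<b^*\}\,db=\mathbf 1\{b<b^*\}\,\mu .$$
Since $\log22>3+1/16$, Lemma 7 shows that $\{b<b^*\}$ contains $U(\theta)$. The newly stored points thus form a Poisson process of intensity $\mu$ on $U(\theta)\setminus\mathcal U$. The discarded points are independent of them.

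Compare this with an ideal experiment in which the $N$ processes are drawn in advance. At each anchor, that experiment reveals their points in $U(\theta)\setminus\mathcal U$ and generates the discarded points separately. We claim that, given everything revealed so far, the restrictions of the processes to the complement of $\mathcal U$ are independent Poisson processes of intensity $\mu$.

This holds initially. Given the past, the next region $U(\theta)\setminus\mathcal U$ is a fixed set, and restrictions of a Poisson process to disjoint sets are independent. So the claim persists, and the newly revealed points have the law computed above. By induction, the two experiments have the same law.

In the ideal experiment, each query is at distance less than $1/8$ from an anchor $\theta$, and each list contains all points of its process in $U(\theta)$. By Lemma 9(c), the function computed from the lists equals (3) on a neighbourhood of the query. Both the value and the gradient are therefore exact.

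**Cost.** Given $j$ and $N$, each anchor costs $22N$ rollouts in conditional expectation. Consecutive anchors are at least $1/8$ apart, so there are at most $\min\{m,1+8\Lambda P\}$ of them. The variable $N$ is independent of $j$, and $\mathbb EN$ and $\mathbb Ej$ are $O(1)$. This proves the cost bound.

**On-policy rollouts.** Take $\Lambda^2=4n^2G^2+nM$. Then (2) holds and $\|\nabla\ell_\tau\|^2\le1/4$. An on-policy rollout, with $D=1$, satisfies the conclusions of Lemma 7, and nothing else about Algorithm 1.1 was used. Finally, $\Lambda^2\le j^2\bar H(4\bar HG^2+M)$ and $j^2(2/e)^j$ is bounded. ∎

*Remark.* A protocol might use the answers to decide which samples to revisit, with no budget per sample. Exactness is unaffected. A total of $m$ queries then costs at most $22m\,\mathbb E\max_{i\le m}N_i=m^{1+o(1)}$ rollouts in expectation, because all moments of $N$ are finite.

*Proof of Proposition 3.* Draw $j$ as before, but take $\Lambda=2G\sqrt n$. The first bound in (2) holds, and Lemma 7 does not need the second. Return
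$$\hat g=R\bar H\,2^je^{1-j}\,r(\tau)\,\Lambda S_n/D .$$
This is unbiased by (1) and the likelihood-ratio formula. Lemma 7 gives
$$\|S_n\|/D\le e^{1/16}\sup_{u\ge0}ue^{-u^2/8}=2e^{-7/16}<1.3 .$$
Also $2^je^{1-j}\sqrt j<2.1$ for all $j\ge1$. The bound follows from $2\cdot1.3\cdot2.1<6$. ∎

## B Proof of Theorem 5

Let $n=\lfloor\bar H/2\rfloor$. For $\mathcal E\subseteq\{0,1\}^n$, define an MDP whose state records the first $n$ actions and is constant afterwards. It pays $R$ at each step $h\ge n$ if the recorded string lies in $\mathcal E$, and nothing otherwise.

We have $3\le\bar H-1<1/(1-\gamma)$, so $\gamma^{\bar H-1}\ge1/4$. The return of a rewarded episode is therefore a number $R_*\ge R\bar H/8$.

Run a procedure on the MDPs for $\mathcal E$ and for $\emptyset$, with the same randomness. The runs agree until some rollout plays a string in $\mathcal E$. For an output $o$ of norm at most $C$, this gives
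$$\|\mathbb E_{\mathcal E}\,o-\mathbb E_\emptyset\,o\|\le2C\,\Pr\nolimits_\emptyset(\text{some rollout plays a string in }\mathcal E).\tag{4}$$

**(i)** Let action $1$ have probability $1/(1+e^{-\theta})$, for a scalar $\theta$. Let $\mathcal E$ be the strings with more ones than zeros. With $\Sigma\sim\mathrm{Bin}(n,1/2)$, Khintchine's inequality gives
$$J'(0)=R_*\,\mathbb E(\Sigma-n/2)_+\ge R_*\sqrt{n/32}.$$
Since $J=\mathbb Ef$, we have $C_0\ge\sup J=R_*$ and $C_1\ge J'(0)$, and $J'$ is $C_2$-Lipschitz. A step of length $J'(0)/C_2$ raises $J$ by at least $J'(0)^2/(2C_2)$. As $0\le J\le R_*$, this forces $C_2\ge R_*n/64$.

**(ii)** Give each of the first $n$ steps its own logit, and let later actions be uniform. Choose distinct strings $u_1,\dots,u_m$ and parameters $\theta_i$ that play $u_i$ with probability at least $1/2$. Apply (4) with $\mathcal E=\{u_i\}$ and $o=f(\theta_i)$. On the MDP for $\emptyset$, the string $u_i$ must be played with probability at least $R_*/(4C_0)$. Each rollout plays at most one string, so summing over $i$ proves the claim.

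**(iii)** Use the policy class of (i) at $\theta=0$, with $\mathcal E=\{1^n\}$. Then $J'(0)=R_*n2^{-n-1}$. Each on-policy rollout plays $1^n$ with conditional probability at most $2^{-n}$. So (4) gives
$$R_*n2^{-n-1}\le2C_1\mathsf n2^{-n},$$
that is, $\mathsf nC_1\ge R_*n/4$. For a reduction, the step argument of (i) gives $\|\nabla f\|^2\le4C_0C_2$. Applying the last bound with $2\sqrt{C_0C_2}$ in place of $C_1$ proves the claim about $C_2$.

For the Gaussian policy, pay $R$ when $a>u$, and let $p=\Pr(a>u)$ at $\theta=0$. Then $J'(0)=R\,\mathbb E[a\mathbf 1\{a>u\}]\ge Rup$. The same coupling gives $Rup\le2C_1\mathsf np$, which fails for large $u$. ∎

## C Proof of Corollary 6

**(i)** Apply the ideal experiment of Appendix A to all samples of all good parties at once. The induction is unchanged, since each query depends only on the past. An adversary that knows the MDPs and the Poisson processes drawn so far can reproduce the stored points and generate the discarded ones itself.

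For the remaining parts put $L=C_2$, $\sigma=2C_1$ and $\Delta=R\bar H\ge\sup J-\inf J$. Then $\sigma^2/\epsilon$ and $L\Delta/\epsilon$ are $O(\Gamma)$. Each sample below is queried at most twice, so it costs $O(1)$ rollouts in expectation.

**(ii)** Theorem 2 of [2] assumes that every sample is $L$-smooth and has gradient within $\sigma$ of the mean. It requires a batch size $B\ge16$ and a number $\delta\le1/(25KB)$ with $e^{\delta B/(2-4\delta)}\le2K/\delta\le e^{B/2}$. With step size $1/(3LB^{2/3})$, it guarantees after $T$ rounds that
$$\mathbb E\|\nabla J\|^2\le\frac{12L\Delta}{TB^{1/3}}+\frac{32\sigma^2}{(1-\alpha)^2KB}+\frac{4352\,\alpha^2\sigma^2\log(2K/\delta)}{(1-\alpha)^2B}.$$
Each party uses $O(TB)$ samples in expectation. Take $\delta=1/(25KB)$, a sufficiently large $B=\tilde O(1+(1/K+\alpha^2)\Gamma)$, and $T=\lceil36L\Delta/(\epsilon B^{1/3})\rceil$. Then $TB=O(B+\Gamma B^{2/3})$, which is the stated bound.

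**(iii)** The supervised argument is a standard one [21, 22], and we include it for completeness. By [20], nearest-neighbour mixing followed by the geometric median has the following property when $\alpha\le1/3$. Its output $u$ satisfies
$$\|u-\bar v\|^2\le O(\alpha)\,\operatorname{avg}_k\|v^k-\bar v\|^2,$$
where $\bar v$ is the mean of the good agents' reports $v^k$, and the average is over good agents.

In every $B$-th round, starting with the first, agent $k$ sets $v^k_t$ to the mean of $B$ fresh gradients at $\theta_t$. In other rounds it adds $\nabla f(\theta_t;\xi)-\nabla f(\theta_{t-1};\xi)$ to $v_{t-1}^k$, using one fresh sample. The server sets $\theta_{t+1}=\theta_t+\eta u_t$.

Between resets, the errors $v_t^k-\nabla J_k(\theta_t)$ are martingales, uncorrelated across agents. Their second moments are at most
$$\varepsilon_t=\sigma^2/B+L^2\eta^2\sum_{t-B<t'<t}\mathbb E\|u_{t'}\|^2 .$$
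With $\bar\alpha=\alpha+1/K$, it follows that $\mathbb E\|u_t-\nabla J(\theta_t)\|^2=O(\bar\alpha\varepsilon_t+\alpha\zeta^2)$. For $\eta\le1/(2L)$, smoothness gives
$$J(\theta_{t+1})-J(\theta_t)\ge\tfrac\eta2\|\nabla J(\theta_t)\|^2+\tfrac\eta4\|u_t\|^2-\tfrac\eta2\|u_t-\nabla J(\theta_t)\|^2 .$$
Let $\eta$ be a small constant times $1/(L\sqrt{1+\bar\alpha B})$. After summing over $t$, the terms in $\|u_t\|^2$ are absorbed, and
$$\frac1T\sum_{t<T}\mathbb E\|\nabla J(\theta_t)\|^2\le\frac{2\Delta}{\eta T}+O\Big(\frac{\bar\alpha\sigma^2}B+\alpha\zeta^2\Big).$$
It suffices to take $B=O(1+\bar\alpha\Gamma)$ and $T=O(\Gamma+\bar\alpha\Gamma^{3/2})$, and to output a uniformly random iterate. Each agent makes at most $3T+B$ queries. ∎

## D Useful technical lemmas

All statements use the normalized units.

**Lemma 7 (Tilted rollouts).** The trajectory returned by Algorithm 1.1 has density $D$ with respect to $p_\theta$, and
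$$D\ge\exp\big(\|\nabla\ell_\tau(\theta)\|^2/8-1/16\big).$$
Consequently, $\mathbb E_{p_\theta}\exp(\|\nabla\ell_\tau(\theta)\|^2/8)\le e^{1/16}$.

*Proof.* The transition probabilities cancel in the likelihood ratio, which gives the density.

Fix a step and let $g=\nabla\log\pi_\theta(a|s_h)$ with $a\sim\pi_\theta(\cdot|s_h)$. Differentiating $\int\pi_\theta=1$ gives $\mathbb Eg=0$. This is justified because, on the unit ball about $\theta$, the gradient of the density is at most $(\|g\|+M')e^{\|g\|+M'/2}\pi_\theta$, where $M'$ is the rescaled Hessian bound. That function is integrable by (2).

We use the standard fact that $\mathbb EX=0$ and $\mathbb Ee^{X^2}\le e$ imply $\mathbb Ee^{uX}\le e^{u^2}$. For $|u|\le1$, it follows from $e^y\le y+e^{y^2}$ and Jensen's inequality. For $|u|>1$, it follows from $uX\le(u^2+X^2)/2$.

Write $\beta=\beta_{h+1}\le1/4$. By Cauchy–Schwarz, this fact, Jensen's inequality and (2),
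$$\begin{aligned}Z_h&\le e^{\beta\|S_h\|^2}\big(\mathbb Ee^{4\beta\langle S_h,g\rangle}\big)^{1/2}\big(\mathbb Ee^{2\beta\|g\|^2}\big)^{1/2}\\&\le\exp\Big(\big(\beta+\tfrac{2\beta^2}n\big)\|S_h\|^2+\tfrac\beta{4n}\Big)\le\exp\Big(\beta_h\|S_h\|^2+\tfrac1{16n}\Big).\end{aligned}$$
The product defining $D$ now telescopes, with $S_0=0$, $\beta_n=1/8$ and $S_n=\nabla\ell_\tau(\theta)$. The last claim follows from $\mathbb E_{p_\theta}D=1$. ∎

**Lemma 8 (Envelopes and weights).** Write $\ell=\ell_\tau$ and $S=\nabla\ell(\theta)$. Then
$$\|S\|^2/32\le\ell^{(q)}(\theta)-\ell(\theta)\le\|S\|^2/8\qquad(q=1,2,3),\tag{5}$$
$$\ell^{(q+1)}(\theta)\ge\ell^{(q)}(y)-\|y-\theta\|^2/(2\lambda)\qquad(q=1,2,\ y\in\mathbb R^d).\tag{6}$$
Moreover, $\|w_x\|_*=O(1)$ for every point $x$.

*Proof.* Let $u=q\lambda\in[1/15,1/5]$. By (2), $|\ell(\theta+v)-\ell(\theta)-\langle S,v\rangle|\le\|v\|^2/2$. Maximizing the two resulting quadratics gives
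$$\frac{u\|S\|^2}{2(1+u)}\le\ell^{(q)}(\theta)-\ell(\theta)\le\frac{u\|S\|^2}{2(1-u)},$$
and hence (5). Inequality (6) follows from $\|v-\theta\|^2/(q+1)\le\|v-y\|^2/q+\|y-\theta\|^2$.

The maximizer $y(\theta)$ defining $\ell^{(1)}$ is unique and solves $y-\lambda\nabla\ell(y)=\theta$. By the inverse function theorem, it is continuously differentiable with Jacobian of norm at most $1/(1-\lambda)$. Also $\nabla\ell^{(1)}(\theta)=\nabla\ell(y(\theta))$. Thus $\|\nabla^2\ell^{(1)}\|\le2$. From $\|\nabla\ell(y)-S\|\le\|y-\theta\|=\lambda\|\nabla\ell(y)\|$ we get $\|\nabla\ell^{(1)}(\theta)\|\le2\|S\|$.

By the chain rule and (5), $w_x$ and its first two derivatives at $\theta$ are bounded by
$$O(1)\,e^{-\|S\|^2/32}\,(1+\|S\|^2)=O(1).\qquad∎$$

**Lemma 9 (Switches).** We have $c(\theta)\ge e^{-3}$ for all $\theta$. Almost surely, $\Pi\cap U(\theta)$ is finite for every rational $\theta$, and the following hold for all $E\subseteq\Pi$ and all $\theta$.

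(a) $\|X_E\|_*=O(1)$.

(b) If $z_x^{(1)}(\theta)\ge-1/2$ for some $x\in E$, then $X_E(\theta)=0$.

(c) If $\|\theta'-\theta\|<1/8$, then $X_E(\theta')=X_{E\cap U(\theta)}(\theta')$, and $z^{(1)}_x(\theta')\le-1$ for all $x\notin U(\theta)$.

*Proof.* Lemma 7 gives $\mu(U(\theta))\le e^{3+1/16}$, which proves the finiteness claim. If $x\notin U(\theta)$ and $\|y-\theta\|\le2\sqrt\lambda$, then (5) and (6) give
$$z_x^{(1)}(y)\le z_x^{(2)}(y)\le z_x^{(3)}(\theta)+2\le-1.\tag{7}$$
In particular, $F_E$ is locally a maximum of finitely many functions, so it is finite.

(a) Each $\ell^{(2)}_\tau+\|\cdot\|^2/(4\lambda)$ is a supremum of affine functions. Hence $\Phi=F_E+\|\cdot\|^2/(2\lambda)$ is $1/(2\lambda)$-strongly convex, and its conjugate $\Phi^*$ has a $2\lambda$-Lipschitz gradient. Since
$$Y_E(\theta)=\|\theta\|^2/(2\lambda)-\Phi^*(\theta/\lambda),$$
the gradient $\nabla Y_E$ is $3/\lambda$-Lipschitz. It equals $(\theta-y^*)/\lambda$, where $y^*$ is the minimizer. As $F_E\ge-1$, we get $\|\nabla Y_E\|^2\le2(Y_E+1)/\lambda$.

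On the open set $\{Y_E<0\}$, the chain rule therefore bounds $\nabla X_E$ and its local Lipschitz constant by $O(1)$. On the open set $\{Y_E>-1/2\}$, we have $X_E=0$. The two sets cover $\mathbb R^d$.

(b) By (6), $F_E(y)+\|y-\theta\|^2/(2\lambda)\ge z_x^{(1)}(\theta)$ for every $y$. So $Y_E(\theta)\ge-1/2$.

(c) The value $X_E(\theta')$ depends only on $\min\{Y_E(\theta'),0\}$. Since $F_E\ge-1$, this depends only on $F_E$ within distance $\sqrt{2\lambda}$ of $\theta'$. Because $\sqrt{2\lambda}+1/8<2\sqrt\lambda$, both claims follow from (7).

Finally, if no point of $\Pi$ has $z_x^{(2)}(\theta)>-1$, then $Y_\Pi(\theta)=-1$ and $X_\Pi(\theta)=1$. By (5) and Lemma 7, the set of such points has $\mu$-measure at most $e^{1+1/16}<3$. Hence $c(\theta)\ge e^{-3}$. ∎

**Lemma 10 (Smooth unbiased reciprocal).** Let $X:\mathbb R^d\to[0,1]$ be a random function with $\|X\|_*=O(1)$ and mean $c(\theta)\ge e^{-3}$. There is a random polynomial $Q$ in independent copies of $X$ such that $\mathbb EQ(\theta)=1/c(\theta)$ for all $\theta$, and $\|Q\|_*=O(1)$ almost surely. The polynomial is drawn from a fixed law, independently of the copies, and its number of variables has finite moments of all orders.

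*Proof.* We use the following consequence of the product rule. Suppose $m$ functions are bounded by $a\ge1$, and their gradients are bounded by $\beta$ and are $\beta$-Lipschitz. Then their product satisfies
$$\|\cdot\|_*\le a^m(1+m\beta+m^2\beta^2).\tag{8}$$

Fix an integer $k\ne0$. Draw $\nu\ge2$ with $\Pr(\nu=m)=2^{1-m}$, and put
$$W=1+\frac{\mathrm i}kX_1+\frac{2^{\nu-1}}{\nu!}\Big(\frac{\mathrm i}k\Big)^\nu X_1\cdots X_\nu .$$
The exponential series gives $\mathbb EW=e^{\mathrm ic/k}$. Since $X_1$ is real and $2^{\nu-1}\le\nu!$,
$$|W|\le\sqrt{1+k^{-2}}+k^{-2}\le1+\tfrac32k^{-2}.$$
By (8), $\|X_1\cdots X_\nu\|_*=O(\nu^2)$, and $\nu^22^{\nu-1}/\nu!\le6$. So $\nabla W$ is bounded by $O(1/|k|)$ and is $O(1/|k|)$-Lipschitz.

Let $W_k$ be the product of $k^2$ independent copies of $W$, and let $W_0=1$. Then $\mathbb EW_k=e^{\mathrm ikc}$, and (8) gives $\|W_k\|_*=O(1+k^2)$.

Fix a smooth, real, $2\pi$-periodic function $\psi$ with $\psi(u)=1/u$ on $[e^{-3},1]$. Its Fourier coefficients $\psi_k$ decay faster than every power of $|k|$. Draw $k\in\mathbb Z$ with probability $\varpi_k$ proportional to $|\psi_k|(1+k^2)$, and set
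$$Q=\operatorname{Re}\,(\psi_kW_k/\varpi_k).$$
For every value of $k$,
$$\|Q\|_*=O\Big(\sum_{k'}|\psi_{k'}|(1+k'^2)\Big)=O(1).$$
Also $\mathbb EQ=\operatorname{Re}\sum_k\psi_ke^{\mathrm ikc}=\psi(c)=1/c$. The number of variables is a sum of $k^2$ independent copies of $\nu$, and both $k$ and $\nu$ have finite moments of all orders. ∎
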